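\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[numbers]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\score}{\mathrm{sc}}
\newcommand{\err}{\mathrm{err}}
\DeclareMathOperator*{\avg}{avg}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\sign}{sign}

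\title{The Dimension-Free Sample Complexity of the DC Gap\\ with Smooth Convex Samples Is $\widetilde\Theta(\epsilon^{-5/2})$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We minimize a difference of convex (DC) functions $f-g$ over a compact convex set, where $g$ is an expectation of smooth convex functions with bounded gradient variance. Accuracy is measured by the DC gap, which equals the Frank-Wolfe gap when $f=0$. Minibatching and standard variance reduction both give the sample bound $O(\epsilon^{-3})$. We show that $O(\epsilon^{-5/2})$ samples suffice, and that $O(\mu^{-1}\epsilon^{-3/2})$ suffice if $f$ is $\mu$-strongly convex. When $f$ is known and smooth, the method is projection-free and makes $O(\epsilon^{-2})$ linear minimization calls. We then prove that the smaller of the two sample bounds is the optimal dimension-free rate up to logarithmic factors, even for algorithms that see every sampled function in full and have unlimited computation. The lower bound holds for small $\epsilon$, in a parameter range that includes unit smoothness, noise, diameter and initial suboptimality with any $\mu\le1/8$. Its instances have exponentially large dimension.
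\end{abstract}

\section{Introduction}

We consider stochastic difference-of-convex (DC) problems
\begin{equation}\label{eq:problem}
\min_{x\in\cD}\ \phi(x):=f(x)-g(x),\qquad g(x)=\E_\xi\, g_\xi(x),
\end{equation}
where $\cD\subseteq\R^d$ is convex and compact, $f$ is convex, and every $g_\xi$ is convex and smooth. The distribution of $\xi$ is available only through independent samples. A basic example is constrained principal component analysis with bounded data, where $f=0$ and $g_\xi(x)=\frac12\ip{\xi}{x}^2$.

Maskan, Hou, Sra and Yurtsever \cite{maskan} solve the deterministic problem by running Frank-Wolfe (FW) inside the DC algorithm (DCA). Their method, \textsc{Dc-Fw}, brings a stationarity measure called the DC gap below $\epsilon$ with $O(\epsilon^{-1})$ gradients of $g$ and $O(\epsilon^{-2})$ calls to a linear minimization oracle (LMO). They leave the stochastic case open.

Two natural approaches give the same answer. One is to estimate each of the $O(\epsilon^{-1})$ gradients from $O(\epsilon^{-2})$ fresh samples. This uses convexity but not smoothness. The other is variance-reduced FW \cite{spiderfw,shen}, which uses smoothness but not convexity. Both take $O(\epsilon^{-3})$ samples. They also appear hard to combine, since variance reduction usually relies on short steps and a DCA step can cross the whole domain.

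Our goal is to determine how many samples the problem really requires. We find that the two properties can be combined, and that the resulting exponent is $5/2$.

\subsection{Summary of Contributions}

Let $L$ be the smoothness of the samples, $\sigma^2$ their gradient variance, $D$ the diameter of $\cD$, and $\Delta$ the initial suboptimality. Let $f$ be $\mu$-strongly convex with $0\le\mu\le L$, and put
\[
\lambda:=\max\{\mu,\ \epsilon/D^2\}.
\]
\begin{enumerate}
\item For $\epsilon\le\min\{\Delta,\sigma^2/L,LD^2\}$, we reach expected DC gap $\epsilon$ with
\begin{equation}\label{eq:rate}
O\Big(\frac{\sigma^2}{\lambda\epsilon}+\frac{\Delta\sigma\sqrt L}{\lambda\epsilon^{3/2}}\Big)
\end{equation}
samples. For $\mu=0$ the second term is $\Delta\sigma\sqrt L D^2\epsilon^{-5/2}$. If $f$ is known and smooth, the method keeps the LMO complexity of deterministic \textsc{Dc-Fw}.

\item We prove that \eqref{eq:rate} is optimal among dimension-free bounds, up to logarithmic factors, when $\sqrt{L\Delta}\le\sigma\le LD$, $\mu\le L/8$ and $\epsilon$ is small. The lower bound is information-theoretic. It covers arbitrary data reuse, higher-order methods and global minimization of the empirical objective.

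\item For $f=0$ we obtain the same upper and lower bounds for the Frank-Wolfe gap in stochastic concave minimization. We also extend the upper bound to finite sums and, using projections, to the case where $f$ is an expectation of smooth convex functions too.
\end{enumerate}

\section{Related Work}

\subsection{Stochastic DC Algorithms}

Stochastic versions of DCA are analyzed in \cite{xu,lethi}. The closest algorithms to ours are DCA-PAGE of Nguyen, Yurtsever, Sra and Toh \cite{dcapage}, who also study a gap function, and the momentum methods of Chayti and Jaggi \cite{chayti}. Both put a recursive gradient estimator inside DCA and obtain the usual variance-reduced rates. We are not aware of an earlier bound below $O(\epsilon^{-3})$ for the DC gap without strong convexity. The extra descent that DCA gains from a smooth $g$ appears in deterministic analyses such as \cite{abbas}.

\subsection{Projection-free Methods and Variance Reduction}

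Our estimator is that of SARAH and SPIDER \cite{sarah,spider}. Combined with FW, it reaches Frank-Wolfe gap $\epsilon$ on smooth nonconvex problems with $O(\epsilon^{-3})$ samples \cite{spiderfw,shen}. Bounding gradient differences by Bregman divergences is standard in convex variance reduction \cite{xiao}. Allen-Zhu \cite{natasha} exploits unequal upper and lower curvature bounds in nonconvex finite sums.

\subsection{Lower Bounds}

Chain constructions bound the number of local oracle queries needed to find stationary points \cite{carmon,arjevani}. Buzaglo and Kornowski \cite{buzaglo} adapt them to the Frank-Wolfe gap and prove an $\Omega(\epsilon^{-4})$ bound for zero-respecting methods under bounded variance. We work in the stronger global oracle model of Foster et al.\ \cite{foster}, in which each sample function is revealed entirely.

Our statistical argument takes from interactive fingerprinting the idea of identifying samples that have been used and then disabling them \cite{hardt,steinke}. It uses a Gaussian version of the fingerprinting lemma \cite{dwork}. Livni \cite{livni} applies fingerprinting to the estimation of gradients at adaptively chosen points. Here there is no interacting adversary, so the attack must be built into fixed smooth convex functions.

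\section{Frank-Wolfe for Stochastic DC Functions}

We write $B_h(x,y)=h(x)-h(y)-\ip{\nabla h(y)}{x-y}$. A function is $L$-smooth if its gradient is $L$-Lipschitz in the Euclidean norm.

\begin{assumption}\label{ass}
\begin{enumerate}
\item[(i)] Each $g_\xi:\R^d\to\R$ is convex and $L$-smooth.
\item[(ii)] $f$ is $\mu$-strongly convex on $\cD$, with $0\le\mu\le L$. Either $f$ is \emph{known} and $L_f$-smooth on $\cD$, in which case we set $f_\xi=f$, or $f=\E f_\xi$ with each $f_\xi:\R^d\to\R$ convex and $L$-smooth.
\item[(iii)] With $\phi_\xi=f_\xi-g_\xi$, we have $\E\norm{\nabla\phi_\xi(x)-\nabla\phi(x)}^2\le\sigma^2$ on $\cD$.
\item[(iv)] $\cD$ has diameter at most $D$, and $\phi(x_0)-\min_\cD\phi\le\Delta$ for a given $x_0\in\cD$.
\end{enumerate}
\end{assumption}

\begin{definition}[\cite{maskan}]
The DC gap at $x\in\cD$ is
\[
\gap(x)=\max_{y\in\cD}\{f(x)-f(y)-\ip{\nabla g(x)}{x-y}\}.
\]
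\end{definition}

It is nonnegative and vanishes exactly at first-order stationary points of \eqref{eq:problem}. Given an estimate $v_t$ of $\nabla\phi(x_t)$, define the DCA model and its suboptimality by
\[
\hat\phi_t(x)=\ip{v_t}{x-x_t}+B_f(x,x_t),\qquad s_t(x)=\hat\phi_t(x)-\min_\cD\hat\phi_t .
\]
Algorithm~\ref{alg} minimizes these models approximately. Its parameters are
\begin{equation}\label{eq:params}
T=\Big\lceil\frac{32\Delta}{\epsilon}\Big\rceil,\quad
q=\Big\lceil\frac{\sigma}{\sqrt{L\epsilon}}\Big\rceil,\quad
b_0=\Big\lceil\frac{256\sigma^2}{\lambda\epsilon}\Big\rceil,\quad
b=\Big\lceil\frac{1024\,qL}{\lambda}\Big\rceil .
\end{equation}

\begin{algorithm}[t]
\caption{Variance-reduced inexact DCA}\label{alg}
\begin{algorithmic}[1]
\FOR{$t=0,\dots,T-1$}
\IF{$q$ divides $t$}
\STATE $v_t=$ the mean of $\nabla\phi_\xi(x_t)$ over $b_0$ fresh samples
\ELSE
\STATE $v_t=v_{t-1}+{}$ the mean of $\nabla\phi_\xi(x_t)-\nabla\phi_\xi(x_{t-1})$ over $b$ fresh samples
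\ENDIF
\STATE find $x_{t+1}\in\cD$ with $\E[s_t(x_{t+1})\mid x_t,v_t]\le s_t(x_t)/4+\epsilon/16$ \quad (by FW if $f$ is known)
\ENDFOR
\STATE return $\hat x$ drawn uniformly from $x_0,\dots,x_{T-1}$
\end{algorithmic}
\end{algorithm}

The analysis rests on the fact that one term controls both the descent and the variance.

\begin{lemma}\label{lem:key}
Under Assumption~\ref{ass}, let $e_t=v_t-\nabla\phi(x_t)$. For every $x\in\cD$,
\begin{align}
\phi(x_t)-\phi(x)&=s_t(x_t)-s_t(x)+\ip{e_t}{x-x_t}+B_g(x,x_t),\label{eq:descent}\\
\mathrm{Var}_\xi\big[\nabla\phi_\xi(x)-\nabla\phi_\xi(x_t)\big]&\le 8L\big(s_t(x_t)+s_t(x)+B_g(x,x_t)\big),\label{eq:var}
\end{align}
where $\mathrm{Var}[X]=\E\norm{X-\E X}^2$.
\end{lemma}

A long step is therefore harmless. If it changes the sample gradients by much, it also lowers the objective by much.

\begin{theorem}\label{thm:upper}
Let Assumption~\ref{ass} hold and let $0<\epsilon\le\min\{\Delta,\sigma^2/L,LD^2\}$. Then Algorithm~\ref{alg} satisfies $\E\,\gap(\hat x)\le\epsilon$, and the number of samples used to form the $v_t$ is bounded by \eqref{eq:rate}.
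\end{theorem}

\begin{corollary}\label{cor:fw}
In the setting of Theorem~\ref{thm:upper}, suppose $f$ is known. Then each subproblem can be solved by $1+\lfloor32L_fD^2/\epsilon\rfloor$ FW steps. The resulting method uses \eqref{eq:rate} samples, at most two gradient evaluations per sample, and $O(\Delta/\epsilon+\Delta L_fD^2/\epsilon^2)$ LMO calls.
\end{corollary}

\begin{remark}[Comparison with the standard analysis]
The usual variance bound is $L^2\norm{x_{t+1}-x_t}^2$. For a step that gains $\epsilon$, it can be of order $L^2\epsilon/\lambda$, whereas \eqref{eq:var} is of order $L\epsilon$. This saves a factor $\sqrt{L/\lambda}$ in samples. When $\mu=0$, that factor is the difference between $\epsilon^{-3}$ and $\epsilon^{-5/2}$.
\end{remark}

\section{A Matching Lower Bound}

An \emph{$n$-sample algorithm} is any measurable, possibly randomized, map from $n$ independent sample functions $g_{\xi_1},\dots,g_{\xi_n}$ to a point $\hat x\in\cD$. It may depend on $f$, $\cD$ and all problem parameters.

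\begin{theorem}\label{thm:lower}
There are absolute constants $c,\Lambda_0>0$ with the following property. Suppose that
\[
0\le\mu\le\frac L8,\qquad \sqrt{L\Delta}\le\sigma\le LD,\qquad \Lambda:=\frac{LD^2}{\epsilon}\ge\Lambda_0,\qquad \frac{\Delta\sqrt L}{\sigma\sqrt\epsilon}\ge\log^{21}\Lambda .
\]
Then there exist a finite-dimensional domain $\cD$, a point $x_0$, a known $L$-smooth quadratic $f$, and a family of distributions of $\xi$, all satisfying Assumption~\ref{ass}, such that the following holds. Every $n$-sample algorithm with
\[
n\le\frac{c}{\log^{50}\Lambda}\cdot\frac{\Delta\sigma\sqrt L}{\lambda\epsilon^{3/2}}
\]
has $\Pr[\gap(\hat x)>2\epsilon]\ge0.9$ for some member of the family. If $\mu=0$, one can take $f=0$.
\end{theorem}

For fixed $\Delta,L,\sigma,D$, the last two conditions hold for all small $\epsilon$. Under the conditions of the theorem the second term of \eqref{eq:rate} dominates, so the two bounds match up to logarithms. We have not optimized the logarithmic exponents.

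We outline the construction for unit parameters and $\mu=0$, ignoring logarithms. The proof is in Appendix~\ref{app:lower}.

Each node of a tree of depth $\epsilon^{-1/2}$ carries an unknown mean vector, observed with signal-to-noise ratio $\epsilon$. To descend an edge, one must name a sign vector correlated with that mean and state the correlation accurately. A sample carries information below the edge only if its own data agree with the statement. A fresh sample almost always agrees with a true statement. However, producing a true statement from data forces about $\epsilon^{-2}$ of the samples used to disagree. Reaching a leaf thus takes about $\epsilon^{-5/2}$ samples.

We then build a DC function whose approximate stationary points all reveal such a leaf. The position in the tree is a nonnegative unit vector indexed by the nodes. Convexity and smoothness of the samples lead us to give this vector curvature of order one. A force of order $\sqrt\epsilon$ on it is then needed to keep the gap above $\epsilon$, while the unknown mean exerts a force of only $\epsilon$. A gadget of logarithmic depth rounds this weak signal to a sign vector and amplifies it.

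\section{Special Cases and Extensions}

\subsection{Stochastic Concave Minimization}

When $f=0$, the DC gap is the Frank-Wolfe gap $\max_{y\in\cD}\ip{\nabla\phi(x)}{x-y}$. Algorithm~\ref{alg} becomes FW with unit steps: $x_{t+1}\in\argmin_{x\in\cD}\ip{v_t}{x}$. The next statement follows directly from Corollary~\ref{cor:fw} and Theorem~\ref{thm:lower}.

\begin{corollary}
Fix $\Delta,L,\sigma,D$, and let Assumption~\ref{ass} hold with $f=0$. For small $\epsilon$, expected Frank-Wolfe gap $\epsilon$ is reached with $O(\Delta\sigma\sqrt LD^2\epsilon^{-5/2})$ samples and $O(\Delta/\epsilon)$ LMO calls. If $\sqrt{L\Delta}\le\sigma\le LD$, no dimension-free sample bound is smaller by more than a polylogarithmic factor.
\end{corollary}

\subsection{Finite Sums}

\begin{corollary}\label{cor:finite}
Let Assumption~\ref{ass} hold with $f$ known, and let $\epsilon\le\min\{\Delta,LD^2\}$. Suppose $g$ is an average of $m\ge L/\lambda$ components. Then expected gap $\epsilon$ is reached with $O\big(m+(\Delta/\epsilon)\sqrt{mL/\lambda}\big)$ component gradients and the LMO count of Corollary~\ref{cor:fw}.
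\end{corollary}

For $\mu=0$ this is $O(m+\sqrt m\,\epsilon^{-3/2})$, compared with $O(m\epsilon^{-1})$ for \textsc{Dc-Fw} and $O(m+\sqrt m\,\epsilon^{-2})$ for variance-reduced FW. We do not prove a finite-sum lower bound.

\subsection{Two Stochastic Components}

\begin{corollary}\label{cor:both}
In the setting of Theorem~\ref{thm:upper}, suppose $f=\E f_\xi$ is also accessible only through samples. Given projections onto $\cD$, expected gap $\epsilon$ is reached with \eqref{eq:rate} samples and gradient evaluations in total.
\end{corollary}

Theorem~\ref{thm:lower} applies to this setting as well, with $f_\xi=f$.

\section{Conclusions}

For smooth convex samples and unit problem parameters, the dimension-free sample complexity of the DC gap is $\min\{\epsilon^{-5/2},\mu^{-1}\epsilon^{-3/2}\}$ up to logarithmic factors, for every $\mu\le1/8$. Adding the same convex quadratic to both components increases $\mu$ and weakens the gap. Our result thus quantifies, in samples, the trade-off between cost and strength of stationarity discussed in \cite{maskan}.

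Several questions remain. Our hard instances have dimension exponential in a power of $1/\epsilon$, so faster rates may be possible in moderate dimension. We also leave open the exact logarithmic factors, the low-noise range $\sigma^2<L\Delta$, and the optimal finite-sum rate.

\appendix

\section{Proofs of the Upper Bounds}

Let $y_t$ be a minimizer of $\hat\phi_t$ over $\cD$. First-order optimality gives $B_f(x,y_t)\le s_t(x)$ for $x\in\cD$. Using strong convexity if $\lambda=\mu$, and the diameter bound otherwise, we get
\begin{equation}\label{eq:growth}
\lambda\norm{x-y_t}^2\le2s_t(x)+\epsilon\qquad(x\in\cD).
\end{equation}

\subsection{Proof of Lemma~\ref{lem:key}}

We have $\phi(x)-\phi(x_t)=\hat\phi_t(x)-\ip{e_t}{x-x_t}-B_g(x,x_t)$ and $\hat\phi_t(x)=s_t(x)-s_t(x_t)$. This proves \eqref{eq:descent}.

A convex $L$-smooth $h:\R^d\to\R$ satisfies $\norm{\nabla h(x)-\nabla h(y)}^2\le2LB_h(x,y)$ \cite[Theorem~2.1.5]{nesterov}. Hence $\E\norm{\nabla g_\xi(x)-\nabla g_\xi(x_t)}^2\le2LB_g(x,x_t)$. A known $f$ adds no variance. For stochastic $f$, comparing both gradients with $\nabla f_\xi(y_t)$ gives
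\begin{equation}\label{eq:fvar}
\E\norm{\nabla f_\xi(x)-\nabla f_\xi(x_t)}^2\le4L\big(B_f(x,y_t)+B_f(x_t,y_t)\big)\le4L\big(s_t(x)+s_t(x_t)\big).
\end{equation}
Now \eqref{eq:var} follows from $\norm{a-b}^2\le2\norm a^2+2\norm b^2$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

By \eqref{eq:growth}, $\lambda\norm{x-x_t}^2\le4(s_t(x)+s_t(x_t)+\epsilon)$. Young's inequality gives
\begin{equation}\label{eq:young}
|\ip{e_t}{x-x_t}|\le\frac{16}{\lambda}\norm{e_t}^2+\frac{s_t(x)+s_t(x_t)+\epsilon}{16}.
\end{equation}
Let $G$, $G^+$, $A$ and $V$ be the averages over $0\le t<T$ of the expectations of $s_t(x_t)$, $s_t(x_{t+1})$, $B_g(x_{t+1},x_t)$ and $16\norm{e_t}^2/\lambda$, respectively. The subproblem condition gives $G^+\le G/4+\epsilon/16$. Summing \eqref{eq:descent} at $x=x_{t+1}$ and using \eqref{eq:young},
\[
\tfrac{15}{16}G+A\le\tfrac{\epsilon}{32}+\tfrac{17}{16}G^++\tfrac{\epsilon}{16}+V .
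\]
Between consecutive multiples of $q$, the errors $e_t$ form a martingale. Its initial second moment is at most $\sigma^2/b_0$. Each increment has conditional variance at most $1/b$ times the right side of \eqref{eq:var}, and affects at most $q$ of the errors. Therefore
\[
V\le\frac{16\sigma^2}{\lambda b_0}+\frac{128qL}{\lambda b}(G+G^++A)\le\frac{\epsilon}{16}+\frac{G+G^++A}{8}.
\]
Combining the three inequalities yields $\frac{33}{64}G+\frac78A\le\frac{59}{256}\epsilon$. Thus $G+A\le\epsilon/2$, $G^+\le3\epsilon/16$ and $V\le\epsilon/6$. Finally,
\[
\gap(x_t)=\max_{x\in\cD}\{s_t(x_t)-s_t(x)+\ip{e_t}{x-x_t}\},
\]
so \eqref{eq:young} gives $\E\,\gap(\hat x)\le\frac{17}{16}G+V+\frac{\epsilon}{16}\le\epsilon$.

The number of samples is at most $\lceil T/q\rceil b_0+Tb$. By the restrictions on $\epsilon$ and $\mu$, every quantity rounded up in \eqref{eq:params} is at least $1$. Substituting gives \eqref{eq:rate}. \qed

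\subsection{Proof of Corollaries~\ref{cor:fw} and~\ref{cor:finite}}

After $j\ge1$ steps with step sizes $2/(i+2)$, $i=0,1,\dots$, FW on a convex $L_f$-smooth function has error at most $2L_fD^2/(j+2)$ \cite[Theorem~1]{jaggi}. For the stated $j$ this is at most $\epsilon/16$, which proves Corollary~\ref{cor:fw}.

For finite sums, compute $v_t$ exactly when $q$ divides $t$. Take $q=\lceil\sqrt{m\lambda/L}\rceil$ and $b=\lceil1024qL/\lambda\rceil$. The preceding proof applies with the term $\sigma^2/b_0$ removed. The cost is at most $\lceil T/q\rceil m+2Tb=O(m+T\sqrt{mL/\lambda})$. \qed

\subsection{Proof of Corollary~\ref{cor:both}}

We solve each subproblem by one epoch of the method of \cite{xiao}. Set $z_0=x_t$ and $\gamma=1/(100L)$, and with a fresh sample at each step put
\[
z_{j+1}=\mathrm{proj}_\cD\big(z_j-\gamma[v_t+\nabla f_\xi(z_j)-\nabla f_\xi(x_t)]\big).
\]
The bracket equals $\nabla\hat\phi_t(z_j)+\zeta_j$, where $\zeta_j$ is conditionally centered. By \eqref{eq:fvar}, its conditional variance is at most $4L(s_t(z_j)+s_t(x_t))$. The projection inequality, convexity and smoothness give
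\[
\norm{z_{j+1}-y_t}^2\le\norm{z_j-y_t}^2-2\gamma s_t(z_{j+1})-\tfrac12\norm{z_{j+1}-z_j}^2-2\gamma\ip{\zeta_j}{z_{j+1}-y_t}.
\]
The last two terms together have expectation at most $2\gamma^2\E\norm{\zeta_j}^2$. Summing over $j<J$ and using \eqref{eq:growth},
\[
2\gamma(1-4L\gamma)\sum_{j=1}^J\E s_t(z_j)\le\frac{2s_t(x_t)+\epsilon}{\lambda}+8L\gamma^2(J+1)s_t(x_t).
\]
For $J=\lceil1000L/\lambda\rceil\le b$, the average of $z_1,\dots,z_J$ has expected suboptimality at most $s_t(x_t)/4+\epsilon/16$. The subproblems thus use at most $Tb$ further samples. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Apart from the parameters in the theorem, notation in this appendix is local. All implied constants are absolute, and $\Lambda$ is sufficiently large. Set
\[
r=\lceil C_1\log_2\Lambda\rceil,\qquad k=2^r,\qquad \tau=\Lambda^{-5},\qquad \eta=r^{-2},\qquad c_0=10^{-3},
\]
where the absolute constant $C_1\ge20$ is fixed in Lemma~\ref{lem:conc}. The construction uses an integer depth $T$, a gain $Q=2^J$ with $J$ an integer, and a signal level $\beta$. They are chosen in Section~\ref{app:scale} and satisfy
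\begin{equation}\label{eq:range}
1\le T\le Q,\qquad \eta^{-5}\le Q\le\Lambda,\qquad 1/\Lambda\le\beta\le1/10 .
\end{equation}

\subsection{A Search Problem on a Tree}

Let $\cC=\tau\mathbb Z\cap[c_0/8,6]$. A \emph{node} is a sequence $a=((w_1,c_1),\dots,(w_t,c_t))$ with $w_j\in\{\pm1\}^k$, $c_j\in\cC$, and depth $|a|=t\le T$. Let $\cA$ be the set of nodes, $\emptyset$ the root, and $a_j$ the prefix of length $j$. For an array $\zeta=(\zeta_a)_{a\in\cA}$ of vectors in $\R^k$, define
\[
\score_\zeta(a,w)=\frac{\ip{w}{\zeta_a}}k,\qquad \err_\zeta(a)=\sum_{j=1}^{|a|}\big|c_j-\score_\zeta(a_{j-1},w_j)\big|,\qquad \delta=(2T+1)\tau .
\]

Let $\Theta=\{x\in\R^k:\norm x_1\ge c_0k,\ \norm x\le5\sqrt k\}$. A standard Gaussian vector violates the first condition with probability at most $(2c_0k)^k(2\pi)^{-k/2}/k!\le e^{-6k}$. It violates the second with probability at most $e^{-8k}$.

The family of distributions is indexed by $\theta\in\Theta^\cA$. Given $\theta$, draw $\zeta_a\sim N(\theta_a,\beta^{-2}I_k)$ independently over nodes. Call $a$ \emph{visible} if $\err_\zeta(a)\le\delta$. Visible nodes form a rooted subtree. The sample $\xi$ consists of this subtree and the vectors $\zeta_a$ on it. Call $a$ a \emph{solution} if $|a|=T$ and $\err_\theta(a)\le\delta$.

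\begin{lemma}\label{lem:stat}
Let the $\theta_a$ be independent standard Gaussians conditioned on $\Theta$. If $n\le(c_0/100)^2\,T/\beta^2$, then any algorithm given $\xi_1,\dots,\xi_n$ outputs a solution with probability at most $1/100$.
\end{lemma}

\begin{proof}
Note that $n\le\Lambda^3$. Let $\zeta^i$ be the full array behind $\xi_i$, and let $I_a$ be the set of $i$ for which $a$ is visible. For $I\subseteq[n]$ put
\[
m_{a,I}=\frac{\beta^2\sum_{i\in I}\zeta^i_a}{1+\beta^2|I|},\qquad \gamma_{a,I}=N\Big(m_{a,I},\frac{I_k}{1+\beta^2|I|}\Big).
\]
Whether the visible set equals a given subtree depends only on the vectors on that subtree. The likelihood of the data is therefore the product of the Gaussian densities of the visible vectors. So the posterior law of $\theta_a$ is $\gamma_{a,I_a}$ conditioned on $\Theta$.

Call $a$ \emph{regular} if, for all $I\subseteq[n]$,
\[
\gamma_{a,I}(\Theta)\ge\tfrac12\qquad\text{and}\qquad \Big\|\beta\sum_{i\in I}(\zeta_a^i-\theta_a)\Big\|\le5\sqrt{k|I|}.
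\]
Fix $I$. Under the unconditioned Gaussian prior, $\E\gamma_{a,I}(\Theta^c)\le2e^{-6k}$. Conditioning $\theta_a$ on $\Theta$ at most doubles probabilities. By Markov's inequality, the first condition fails with probability at most $8e^{-6k}$. The second fails with probability at most $e^{-8k}$. Hence each node is irregular with probability at most $9\cdot2^ne^{-6k}\le e^{-5k}$, independently of the others.

There are at most $e^{kT}$ nodes of depth $T$. Except with probability $e^{kT}2^Te^{-5kT/2}\le e^{-k}$, each of them has at least $T/2$ regular strict ancestors.

We may assume that the output $a$ has depth $T$. Condition on the data and the algorithm's randomness, which fixes $a$. Let $j\le T$ and $b=a_{j-1}$. If $\gamma_{b,I_b}(\Theta)\ge1/2$, then
\begin{equation}\label{eq:post}
|\ip{w_j}{m_{b,I_b}-\theta_b}|\le k\tau
\end{equation}
fails with posterior probability at most $4e^{-k\tau^2/2}$. So, outside an event of total probability at most $e^{-k}+4Te^{-k\tau^2/2}\le1/100$, there are at least $T/2$ indices $j$ for which $b$ is regular and \eqref{eq:post} holds.

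Suppose that in addition $a$ is a solution. Fix such a $j$ and put $d_i=\ip{w_j}{\zeta_b^i-\theta_b}/k$. By the definition of $m_{b,I_b}$,
\[
\beta^2\sum_{i\in I_b}d_i=\score_\theta(b,w_j)+(1+\beta^2|I_b|)\frac{\ip{w_j}{m_{b,I_b}-\theta_b}}{k}\ge\frac{c_0}8-\delta-(1+n)\tau .
\]
For $i\in I_{a_j}$, both $\score_{\zeta^i}(b,w_j)$ and $\score_\theta(b,w_j)$ lie within $\delta$ of $c_j$, so $|d_i|\le2\delta$. Let $F_j=I_b\setminus I_{a_j}$. Since $n\delta\le3/\Lambda$, regularity gives
\[
\frac{c_0}{10}\le\beta^2\sum_{i\in F_j}d_i\le5\beta\sqrt{|F_j|}.
\]
The sets $F_j$ are disjoint. Hence $n\ge(T/2)(c_0/50)^2/\beta^2$, a contradiction.
\end{proof}

Write $[t]_0^1=\min\{1,\max\{0,t\}\}$. An array $\zeta$ determines the following \emph{coefficients}:
\begin{align*}
H(a)&=(|a|+1)\big[2|a|+1-\err_\zeta(a)/\tau\big]_0^1, &
\alpha(a)&=\big[2T+1-\err_\zeta(a)/\tau\big]_0^1,\\
S_a(w)&=\alpha(a)\big[4\,\score_\zeta(a,w)/c_0-1\big]_0^1, &
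\psi(a,w,c)&=\alpha(a)\big[1-|c-\score_\zeta(a,w)|/\tau\big]_0^1,\\
z_a&=\alpha(a)\,\mathbf 1\{\norm{\zeta_a}\le2\sqrt k/\beta\}\,\zeta_a/\sqrt k .
\end{align*}
All of them vanish at invisible nodes, so they are functions of $\xi$. Also $\sum_{c\in\cC}\psi(a,w,c)\le1$.

The \emph{ideal} coefficients are those obtained from $\zeta=\theta$. They satisfy $H(\emptyset)=1$ and $z_a=\alpha(a)\theta_a/\sqrt k$. Moreover, if $H(a)>0$ then $\err_\theta(a)<(2|a|+1)\tau$. This gives the following facts about ideal coefficients at a node with $H(a)>0$.
\begin{itemize}
\item[(F1)] If $|a|=T$, then $a$ is a solution. If $|a|<T$, then $\alpha(a)=1$.
\item[(F2)] If $|a|<T$ and $\psi(a,w,c)>0$, then the child $(a,w,c)$ has $\err_\theta\le2(|a|+1)\tau$. Hence $H(a,w,c)=|a|+2\ge H(a)+1$.
\item[(F3)] If $|a|<T$ and $S_a(w)>0$, then $\score_\theta(a,w)\in(c_0/4,5]$. The two adjacent grid points lie in $\cC$ and their $\psi$-values sum to $1$. Hence $\sum_c\psi(a,w,c)^2\ge1/2$.
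\end{itemize}

\subsection{Rounding and Amplification}

In any coordinate space, let $\B=\{y\ge0:\norm y\le1\}$. We write $\cN$ for normal cones and identify functions of the coordinates with diagonal matrices.

\begin{lemma}\label{lem:perron}
Let $S\ge0$ be diagonal, let $s\ge0$, and suppose $Sy+s+e\in\cN_\B(y)$ for some $y\in\B$. Then there is $\ell\ge0$ with
\[
\norm{s\,\mathbf 1\{S\ge\ell\}}\le\norm e,\qquad \norm{(\ell-S)y}\le\norm s+\norm e .
\]
If $\norm e<\norm s$, then $\norm y=1$.
\end{lemma}

\begin{proof}
Write the normal vector as $\ell y-\nu$, with $\ell\ge0$, $\nu\ge0$, $\ip\nu y=0$, and $\ell=0$ unless $\norm y=1$. Then $s+e=(\ell-S)y-\nu$. On coordinates with $S\ge\ell$ this gives $0\le s\le-e$. On coordinates with $y>0$ it gives $(\ell-S)y=s+e$. Both bounds follow. If $\norm y<1$, then $\ell=0$ and the first bound reads $\norm s\le\norm e$.
\end{proof}

Let $R=r+J\le2r$. At level $h\in\{0,\dots,R\}$, partition $[k]$ into consecutive blocks $\pi$ of size $2^{\min\{h,r\}}$. Each block has a \emph{register} $y_{h,\pi}\in\B\subset\R^{\{\pm1\}^\pi}$. Levels $h\ge r$ have a single register, written $y_h$. Let $\cV$ be the set of all $v=(u,(y_{h,\pi}))$ with $u\in[-1,1]^k$. Gradients in $v$ refer to the Euclidean norm
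\[
\norm v^2=\frac1k\sum_ju_j^2+\sum_h\avg_\pi\norm{y_{h,\pi}}^2 .
\]
The \emph{input} $\hat y_{h,\pi}$ of a register is $0$ for $h=0$. For $1\le h\le r$ it is $y_{h-1,\pi'}\otimes y_{h-1,\pi''}$, where $\pi',\pi''$ are the halves of $\pi$. For $h>r$ it is $y_{h-1}$. Given a node $a$, set
\[
S_{h,\pi}(w)=\begin{cases}\frac12\big(1+\avg_{j\in\pi}w_ju_j\big),&h\le r,\\ S_a(w),&h>r,\end{cases}
\qquad \kappa_h=\eta\,2^{\max\{h-r,0\}} .
\]
Let $\iota$ be the positive unit vector with equal entries, and define
\[
C_{a,h}(v)=\avg_\pi\Big[\tfrac12\ip{y_{h,\pi}}{S_{h,\pi}y_{h,\pi}}+\eta\ip{y_{h,\pi}}{\hat y_{h,\pi}+\iota}\Big],\qquad C_a=\sum_{h=0}^R\kappa_hC_{a,h}.
\]
We have $0\le S_{h,\pi}\le1$, $\kappa_R=\eta Q$, $\sum_h\kappa_h=O(\eta Q)$, and $0\le C_a=O(\eta Q)$ on $\cV$.

\begin{lemma}\label{lem:gadget}
Use the ideal coefficients and let $\alpha(a)=1$. Suppose $v\in\cV$ satisfies
\[
\nabla C_a(v)+\big(\theta_a+e_u,\ (\kappa_he_{h,\pi})_{h,\pi}\big)\in\cN_\cV(v),\qquad \norm{(e_u,(e_{h,\pi}))}^2\le\eta^5 .
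\]
Then $\ip{y_R}{S_ay_R}\ge1/2$.
\end{lemma}

\begin{proof}
Since $\cV$ is a product, the inclusion holds separately for $u$ and for each register. Each entry of $\nabla_uC_a$ has absolute value at most $(r+1)\eta/4$. Testing the inclusion for $u$ against $\sign\theta_a$ gives
\begin{equation}\label{eq:u}
\frac1k\sum_j|\theta_{a,j}|(1-u_j\sign\theta_{a,j})=O(1/r).
\end{equation}

For a register $y=y_{h,\pi}$, divide its inclusion by $\kappa_h$. This gives $Sy+s+e_{h,\pi}\in\cN_\B(y)$ with $S=S_{h,\pi}$. Here $s$ is $\eta(\hat y+\iota)$ plus a nonnegative vector of norm at most $2\eta$ coming from level $h+1$. Thus $\eta\le\norm s\le4\eta$.

Call the register \emph{good} if $\norm{e_{h,\pi}}\le\eta^2$. Let $b_h$ be the fraction of registers at level $h$ that are not good. Then $\sum_hb_h\le\eta$. In particular, all registers with $h\ge r$ are good.

For a good register, Lemma~\ref{lem:perron} gives $\norm y=1$, $\ip y{Sy}\ge\ell-5\eta$, and $\norm{(\hat y+\iota)\mathbf 1\{S\ge\ell\}}\le\eta$. The last bound implies $\ip{\hat y}{S\hat y}\le\ell+\eta^2$, so
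\begin{equation}\label{eq:step}
\ip y{Sy}\ge\ip{\hat y}{S\hat y}-6\eta .
\end{equation}
At level $0$ both entries of $\iota$ exceed $\eta$. A good register with $\pi=\{j\}$ therefore has $\ell>\max S=(1+|u_j|)/2$.

Let $m_h=\avg_\pi\ip{y_{h,\pi}}{S_{h,\pi}y_{h,\pi}}$. We have shown $m_0\ge\frac12(1+\norm u_1/k)-5\eta-b_0$. For $1\le h\le r$, if the registers of both halves of $\pi$ are good, then $\ip{\hat y}{S\hat y}$ is the mean of their two values. So \eqref{eq:step} gives $m_h\ge m_{h-1}-6\eta-b_h-2b_{h-1}$, and hence
\[
m_r\ge\tfrac12(1+\norm u_1/k)-O(1/r).
\]
Equivalently, if $w$ is drawn with probabilities $y_r(w)^2$, then
\begin{equation}\label{eq:w}
\E\,\frac1k\sum_j(|u_j|-w_ju_j)=O(1/r).
\end{equation}

Now consider the nonnegative quantity
\[
\frac{\norm{\theta_a}_1}k-\score_\theta(a,w)=\frac2k\sum_{j:\,w_j\theta_{a,j}<0}|\theta_{a,j}| .
\]
By \eqref{eq:u}, the indices with $u_j\sign\theta_{a,j}\le1/2$ contribute $O(1/r)$. Every other index in the sum has $|u_j|-w_ju_j>1$. By \eqref{eq:w}, these form an expected fraction $O(1/r)$ of $[k]$. By Cauchy-Schwarz and $\norm{\theta_a}\le5\sqrt k$, they contribute $O(r^{-1/2})$ in expectation.

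Since $\norm{\theta_a}_1\ge c_0k$, Markov's inequality shows that $\score_\theta(a,w)\ge c_0/2$ with probability $1-O(r^{-1/2})$. Thus $\ip{y_r}{S_ay_r}\ge1-O(r^{-1/2})$. Applying \eqref{eq:step} at levels $r+1,\dots,R$ loses at most $6J\eta=O(1/r)$ more.
\end{proof}

\subsection{The Potential}

Define the compact convex set
\[
\cK=\big\{p=(\rho,(V_a)_{a\in\cA}):\ \rho\in\B\subset\R^\cA,\ V_a\in\rho_a\cV\big\}.
\]
Write $V_a=\rho_av_a$, with $v_a=0$ when $\rho_a=0$. Let $u_a$ and $y_{a,R}$ be the corresponding parts of $v_a$. The vectors
\[
Y=(\rho_ay_{a,R})_{a},\qquad Zp=\big(\rho_au_a/\sqrt k+\rho_az_a\big)_a
\]
are linear in $p$. Define $\Psi Y\in\R^\cA$ by $(\Psi Y)_\emptyset=0$ and $(\Psi Y)_{(a,w,c)}=\psi(a,w,c)Y_a(w)$. Then $\Psi$ has nonnegative entries and $\norm\Psi\le1$. The potential is
\[
P(p)=Q\Big[\tfrac12\ip\rho{H\rho}+\eta^4\big(\rho_\emptyset+\ip\rho{\Psi Y}\big)\Big]+\sum_a\rho_a^2\Big(C_a(v_a)-\frac1{2k}\sum_ju_{a,j}^2\Big).
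\]
Let $M$ be the diagonal operator that multiplies $\rho$ by $KQ^2$, the $u$-parts by $K$, and the level-$h$ parts by $K\kappa_h$. Here $K\ge1$ is an absolute constant. Put $\ip p{p'}_M=\ip p{Mp'}$. For any $\rho'\in\R^\cA$ and any $v_a\in\cV$,
\begin{equation}\label{eq:size}
\norm{(\rho',(\rho'_av_a)_a)}_M\le2\sqrt KQ\norm{\rho'} .
\end{equation}

\begin{lemma}\label{lem:concave}
If $K$ is large enough, then for the coefficients of every array $\zeta$, the function $P(p)-\frac12\norm p_M^2$ is continuously differentiable and $\frac12$-strongly concave on $\cK$ in the norm $\norm\cdot_M$.
\end{lemma}

\begin{proof}
The function $C=C_{a,h}$ involves only levels $h-1$ and $h$, together with $u$ when $h\le r$. Each of these parts has norm at most $1$. Each term of $C$ is an average over blocks of multilinear forms of degree at most three, in registers of norm at most $1$ and in $S_{h,\pi}$. A change $\dot u$ alters $S_{h,\pi}$ by at most $(\avg_{j\in\pi}\dot u_j^2)^{1/2}$ in operator norm. By Cauchy-Schwarz, $C$, $\nabla C$ and $\nabla^2C$ are therefore $O(1)$ on $\cV$.

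At $V=\rho v$ with $\rho>0$, the Hessian blocks of $\rho^2C(V/\rho)$ are
\[
\nabla^2C,\qquad \nabla C-\nabla^2C\,v,\qquad 2C-2\ip{\nabla C}v+\ip v{\nabla^2C\,v}.
\]
They are $O(1)$, and the gradient tends to $0$ as $\rho\to0$.

Sum these bounds with the weights $\kappa_h$, using $\kappa_{h+1}\le2\kappa_h$, $\sum_{h\le r}\kappa_h\le1$ and $\sum_h\kappa_h\le Q^2$. For the remaining terms of $P$, use $QH\le2Q^2$, $\kappa_R\ge1$ and $2Q\norm{\dot\rho}\norm{\dot Y}\le Q^2\norm{\dot\rho}^2+\norm{\dot Y}^2$. Along any segment of $\cK$ with direction $\dot p$, the second derivative of $P$ is thus $O(\norm{\dot p}_M^2/K)$.
\end{proof}

\begin{lemma}\label{lem:land}
Use the ideal coefficients. Suppose $p\in\cK$, $W$ and $e$ satisfy
\[
\nabla P(p)+Z^\top W+e\in\cN_\cK(p),\qquad \norm{e}_{M^{-1}}\le\eta^5,\qquad \norm{W-Zp}\le\eta^5 .
\]
Then $\norm\rho=1$ and $\sum_{a\text{ a solution}}\rho_a^2\ge1/2$.
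\end{lemma}

\begin{proof}
By the \emph{mass} of a set of nodes we mean the sum of $\rho_a^2$ over it.

\emph{Varying one gadget.} Fix a node with $\rho_a>0$ and $\alpha(a)=1$. Vary only $V_a$, and divide the resulting inclusion by $\rho_a$. The $u$-part of $Z^\top Zp$ contributes $u_a+\theta_a$, and the last term of $P$ cancels $u_a$. We obtain the inclusion of Lemma~\ref{lem:gadget} with some error vector $e^a$.

This error has three sources: $W-Zp$, the vector $e$, and the term $Q\eta^4\Psi^\top\rho$ at level $R$. Since $\kappa_h\ge\eta$ and $\kappa_R=\eta Q$,
\[
\sum_a\rho_a^2\norm{e^a}^2=O(\eta^{10})+O(\eta^9)+O(\eta^6).
\]
So the nodes with $\norm{e^a}^2>\eta^5$ have mass $O(\eta)$. Call them \emph{exceptional}.

\emph{Varying $\rho$.} Keep all $v_a$ fixed. The linear map $\rho'\mapsto(\rho',(\rho'_av_a)_a)$ sends $\B$ into $\cK$. Applying its adjoint to the inclusion and dividing by $Q$ gives
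\[
H\rho+s+e'\in\cN_\B(\rho).
\]
Here $s$ collects the derivatives of the $\eta^4$ terms and the entries $2\rho_aC_a(v_a)/Q$. All of these are nonnegative, so
\[
s\ge\eta^4(\mathbf 1_\emptyset+\Psi Y),\qquad \norm s=O(\eta).
\]
The vector $e'$ collects the rest. The last term of $P$ and the term $Z^\top W$ contribute $O(1/Q)$, because $\norm{z_a}\le5$ and $\norm W\le7$. By \eqref{eq:size}, $e$ contributes $O(\eta^5)$. By \eqref{eq:range}, $\norm{e'}=O(\eta^5)$.

Lemma~\ref{lem:perron} now gives $\norm\rho=1$ and a number $\ell$ with
\begin{equation}\label{eq:main}
\norm{(\mathbf 1_\emptyset+\Psi Y)\,\mathbf 1\{H\ge\ell\}}=O(\eta),\qquad \norm{(\ell-H)\rho}=O(\eta).
\end{equation}
The first bound forces $\ell>H(\emptyset)=1$. By the second, the nodes with $H\le\ell-1$ have mass $O(\eta^2)$.

Suppose the solutions have mass less than $1/2$. By (F1), the non-exceptional nodes with $\rho_a>0$, $|a|<T$ and $H(a)>\ell-1>0$ then have mass at least $1/3$. For each such $a$, Lemma~\ref{lem:gadget} and (F3) give
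\[
\sum_{w,c}(\Psi Y)_{(a,w,c)}^2\ge\rho_a^2/4 .
\]
By (F2), every child that contributes to this sum has $H>\ell$. Hence $\norm{(\Psi Y)\,\mathbf 1\{H\ge\ell\}}^2\ge1/12$, which contradicts \eqref{eq:main}.
\end{proof}

\subsection{The Sample Functions}

Write $P_\xi,Z_\xi$ for the objects built from a sample and $P,Z$ for the ideal ones. The optimization variable is $(x,W)$. The part $x$ lies in the ambient space of $\cK$, with Euclidean norm $\norm\cdot_M$, and $W\in(\R^k)^\cA$. Define
\begin{align*}
\bar f(x,W)&=\tfrac12\norm x_M^2+\tfrac12\norm W^2,\\
\bar g_\xi(x,W)&=\max_{p\in\cK}\big\{P_\xi(p)-\tfrac12\norm p_M^2+\ip px_M+\ip{Z_\xi p}W\big\},\\
\bar\cD&=\{(x,W):\norm x_M\le2\sqrt KQ,\ \norm W\le7\}.
\end{align*}
Neither $\bar f$, nor $\bar\cD$, nor the map $\xi\mapsto\bar g_\xi$ depends on $\theta$.

By Lemma~\ref{lem:concave}, the maximizer $p_\xi$ is unique. Moreover, $\bar g_\xi$ is the conjugate of a $\frac12$-strongly convex function, evaluated at $x+M^{-1}Z_\xi^\top W$. That conjugate is convex and $2$-smooth on the whole space, and $\nabla\bar g_\xi=(p_\xi,Z_\xi p_\xi)$. Since $\norm{z_a}\le2/\beta$ for every sample,
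\begin{equation}\label{eq:bounds}
\norm{p_\xi}_M\le2\sqrt KQ,\qquad \norm{Z_\xi p_\xi}\le\frac3\beta,\qquad \norm{Z_\xi p}^2\le\Big(1+\frac4{\beta^2Q^2}\Big)\norm p_M^2\ \text{ for all }p.
\end{equation}

\begin{lemma}\label{lem:conc}
Fix $\theta$ and $(x,W)\in\bar\cD$, and let $p$ be the maximizer for the ideal coefficients. If $C_1$ is large enough, then
\[
\norm{\E p_\xi-p}_M\le\eta^5/2,\qquad \norm{\E Z_\xi p_\xi-Zp}\le\eta^5/2 .
\]
Also, $\bar\phi=\bar f-\E\bar g_\xi$ satisfies $\bar\phi(0)-\min_{\bar\cD}\bar\phi\le C_2QT$ for an absolute constant $C_2$.
\end{lemma}

\begin{proof}
Call a quantity \emph{small} if it is at most $\Lambda^{C}/\sqrt k$, with $C$ absolute and independent of $C_1$. For fixed $(a,w)$, the difference $\score_\zeta(a,w)-\score_\theta(a,w)$ has law $N(0,1/(\beta^2k))$. Each scalar coefficient depends on at most $T+1$ scores and is $\Lambda^{O(1)}$-Lipschitz in each. Its root-mean-square deviation from the ideal value is therefore small.

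For a fixed unit vector $w$, $\ip{\zeta_a-\theta_a}{w}/\sqrt k$ has the same Gaussian law. Also $\Pr[\norm{\zeta_a}>2\sqrt k/\beta]\le e^{-k/8}$. Writing $z_a^\xi$ for the sample coefficient, it follows that
\begin{equation}\label{eq:z}
\sup_{\norm w=1}\big(\E\ip{z_a^\xi-z_a}{w}^2\big)^{1/2}\quad\text{is small.}
\end{equation}

Let $d_\xi$ be the difference between the gradients of the sample and ideal maximands at the fixed point $p$. It consists of the terms
\[
Q(H^\xi-H)\rho,\qquad Q\eta^4(\Psi^\xi-\Psi)Y,\qquad Q\eta^4(\Psi^\xi-\Psi)^\top\rho,
\]
\[
\big(\kappa_h(S_a^\xi-S_a)\rho_ay_{a,h}\big)_{a,\,h>r},\qquad \big(\ip{z_a^\xi-z_a}{W_a}\big)_a .
\]
The expected squared norm of each term is bounded by a weighted sum of mean-square coefficient errors. The weights are squared entries of $p$ or $W$, multiplied by $\Lambda^{O(1)}$. For the two terms with $\Psi$, summing over $c$ and applying Cauchy-Schwarz costs a factor $|\cC|\le6\Lambda^5$. No factor depends on $|\cA|$, so $\E\norm{d_\xi}_{M^{-1}}$ is small.

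Strong concavity and the two optimality conditions give $\norm{p_\xi-p}_M\le2\norm{d_\xi}_{M^{-1}}$. Hence $\E\norm{p_\xi-p}_M$ is small. Next,
\[
\E Z_\xi p_\xi-Zp=\E Z_\xi(p_\xi-p)+\big(\rho_a(\E z_a^\xi-z_a)\big)_a,
\]
which has small norm by \eqref{eq:bounds} and \eqref{eq:z}. Choose $C_1$ so that these small quantities are at most $1/\Lambda\le\eta^5/2$.

For the last claim, $0\in\cK$ gives $\bar\phi(0)\le0$. Completing the square in $x$ gives
\[
\bar g_\xi-\bar f\le\max_\cK P_\xi+\norm W+\norm{(\ip{z_a^\xi}{W_a})_a}.
\]
The first term is $O(QT)$. By \eqref{eq:z}, the others have expectation $O(1)$ on $\bar\cD$.
\end{proof}

\begin{lemma}\label{lem:normalized}
Let $n\le(c_0/100)^2T/\beta^2$. For every $n$-sample algorithm there is a $\theta$ for which the DC gap of its output, for the instance $(\bar f,\bar g_\xi,\bar\cD)$, exceeds $\eta^{10}/8$ with probability at least $0.97$.
\end{lemma}

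\begin{proof}
We have $\norm{Zp}\le6$. By \eqref{eq:bounds} and Lemma~\ref{lem:conc}, the gradient of $\E\bar g_\xi$ at any point of $\bar\cD$ lies in $\bar\cD$. The maximum defining the gap is attained at this gradient, so
\[
\gap(x,W)=\tfrac12\norm{x-\E p_\xi}_M^2+\tfrac12\norm{W-\E Z_\xi p_\xi}^2 .
\]
If this is at most $\eta^{10}/8$, then $\norm{x-p}_M\le\eta^5$ and $\norm{W-Zp}\le\eta^5$. The optimality condition for $p$ is then the hypothesis of Lemma~\ref{lem:land}, with $e=M(x-p)$.

In that case the $\rho$-part of $x$ is within $\eta^5$ of a unit vector with mass at least $1/2$ on solutions. Drawing a node with probability proportional to the squared entries of this part yields a solution with probability at least $1/3$. This procedure does not use $\theta$. By Lemma~\ref{lem:stat}, the gap is at most $\eta^{10}/8$ with probability at most $0.03$ under the prior. The same bound therefore holds for some fixed $\theta$.
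\end{proof}

\subsection{Rescaling}\label{app:scale}

Set
\[
\epsilon_1=16\epsilon\eta^{-10}=16\epsilon r^{20},\qquad L_1=L/8,\qquad \lambda_1=\max\{\mu,\,1000\epsilon_1/D^2\}.
\]
For large $\Lambda$ we have $\lambda_1\le L/8$. Let $Q$ be the largest power of two not exceeding $c'\sigma/\sqrt{L\epsilon_1}$, where $c'$ is a small absolute constant. Put
\[
\beta=\frac4Q\sqrt{\frac{\lambda_1}L},\qquad T=\min\Big\{Q,\Big\lfloor\frac{\Delta}{C_2\epsilon_1Q}\Big\rfloor\Big\},\qquad N=\frac{\Delta\sqrt L}{\sigma\sqrt\epsilon}.
\]
The hypothesis $\sqrt{L\Delta}\le\sigma\le LD$ gives $N\le\sigma/\sqrt{L\epsilon}\le\sqrt\Lambda$. Since $N\ge\log^{21}\Lambda$ and $r=O(\log\Lambda)$, we get $T=\Omega(Nr^{-10})$ and $r^{10}\le Q\le\sqrt\Lambda$. Also $1/\Lambda\le\beta\le2/Q$. So \eqref{eq:range} holds.

Change variables to $X=\sqrt{\epsilon_1/L_1}\,x$ and $X'=\sqrt{\epsilon_1/\lambda_1}\,W$. Let $f=\epsilon_1\bar f$ and $g_\xi=\epsilon_1\bar g_\xi$ in these variables, let $\cD$ be the image of $\bar\cD$, and let $x_0=0$. We check Assumption~\ref{ass}, taking $c'$ small enough.
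\begin{itemize}
\item $f=\frac{L_1}2\norm X_M^2+\frac{\lambda_1}2\norm{X'}^2$ is $\mu$-strongly convex and $L$-smooth.
\item Each $g_\xi$ is convex. By \eqref{eq:bounds}, its smoothness constant is at most $2\big(L_1+\lambda_1+4\lambda_1/(\beta Q)^2\big)\le L$.
\item By \eqref{eq:bounds}, $\norm{\nabla g_\xi}\le2\sqrt{K\epsilon_1L_1}\,Q+3\sqrt{\epsilon_1\lambda_1}/\beta=O(Q\sqrt{L\epsilon_1})\le\sigma$ everywhere. This bounds the variance.
\item The $X$-ball has diameter $O(c'\sigma/L)\le D/4$. The $X'$-ball has diameter $14\sqrt{\epsilon_1/\lambda_1}\le D/2$.
\item By Lemma~\ref{lem:conc}, $\phi(0)-\min_\cD\phi\le C_2\epsilon_1QT\le\Delta$.
\end{itemize}

The DC gap is invariant under invertible linear changes of variables and scales with the functions. By Lemma~\ref{lem:normalized}, for some $\theta$ it exceeds $\epsilon_1\eta^{10}/8=2\epsilon$ with probability at least $0.97$, whenever $n\le(c_0/100)^2T/\beta^2$. Since $\lambda_1=O(\lambda r^{20})$,
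\[
\frac T{\beta^2}=\frac{TQ^2L}{16\lambda_1}=\Omega\Big(\frac N{r^{10}}\cdot\frac{\sigma^2}{\epsilon_1\lambda_1}\Big)=\Omega\Big(\frac1{r^{50}}\cdot\frac{\Delta\sigma\sqrt L}{\lambda\epsilon^{3/2}}\Big).
\]
This proves the main assertion.

To obtain $f=0$ when $\mu=0$, we use the epigraph reformulation of \cite{cccp}. On $\cD$ we have $0\le f=O(\epsilon_1Q^2)\le\sigma D/4$. Consider
\[
\tilde\cD=\{(y,t):y\in\cD,\ f(y)/\sigma\le t\le D/4\},\qquad \tilde f=0,\qquad \tilde g_\xi(y,t)=g_\xi(y)-\sigma t,
\]
started at the origin. The diameter of $\tilde\cD$ is at most $D$. The smoothness, variance and initial suboptimality are unchanged. The gap at $(y,t)$ equals $\gap(y)+\sigma t-f(y)\ge\gap(y)$, so the lower bound carries over. \qed

\end{document}
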